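# Hidden Costs, Bounded Risk: Phased Release with a Constant Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

A phased release exposes a new feature to users in stages while trying to keep its cumulative harm within a budget. The algorithm of Li, Mao and Bojinov controls the risk of ruin by dividing a total tolerance among the stages, so each stage of a long release receives very little. We ask what happens if every stage uses the same tolerance $\Delta$, with no limit on the number of stages. In their Gaussian model, the worst-case probability of ever exhausting the budget is of exact order $\Delta\log(1/\Delta)$, uniformly over horizons, budgets, priors and traffic. For large budgets we find the limiting risk: an unlimited release of a harmful feature is as risky as monitoring a $z$-test while its sample size doubles once. These conclusions rely on the cost being unobserved. If the counterfactual outcomes are revealed after each stage, the same rule applied to the better posterior is ruined by a harmful feature with probability tending to one.

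## 1 Introduction

Technology companies usually release a feature through a sequence of A/B tests, enlarging the treatment group when the evidence allows. Li, Mao and Bojinov [1] automate the choice of group sizes. Their cost is the total treatment effect on the treated users, and ruin occurs when it exhausts a budget. At stage $t$, their algorithm treats as many users as it can while the posterior probability of ending the stage in ruin is at most $\Delta_t$. They prove that the risk after $T$ stages is at most $1-\prod_{t\le T}(1-\Delta_t)$.

This guarantee charges for every stage. A team that updates its ramp hourly must be far more cautious at each decision than a team that updates it daily, and an open-ended release needs $\Delta_t\to0$. The charge looks unavoidable, because repeating a test at a fixed level eventually produces an error. Yet the Gaussian simulation in [1] shows a risk of about 1.2% against a guarantee of 5%.

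This paper asks whether the tolerance needs to be divided at all. We show that it does not: an unlimited number of stages costs only as much as $O(\log(1/\Delta))$ stages, and this order is attained (Theorem 3.1). For large budgets we obtain the sharp constant and an explicit calibration (Theorem 3.5).

The reason is a feature of the problem that first appears to be a nuisance. The experimenter never sees what the treated users would have done under control. Near the end of the budget, successive stages therefore gamble on almost the same unknown quantity. Revealing that quantity makes each stage a fresh gamble, and the guarantee fails (Theorem 3.6). Finally, we give a regime in which every schedule allowed by [1] stalls on a beneficial feature, while a constant tolerance releases it at full speed (Proposition 3.7).

### 1.1 Literature review

Quantitative ramp design goes back at least to the SQR framework [2]. The closest precedent for a constant tolerance is the risk-based ramp of Zhao, Liu and Deb [3]. It compares a posterior probability of excessive expected loss with a fixed threshold, and its overall exceedance rate is assessed by simulation. Our model, cost and ramp rule come from [1]. We know of no earlier bound for this rule that remains informative at a constant tolerance as the horizon grows.

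Dividing risk among stages is also standard in chance-constrained control [4]. Wang and Gros [5] discuss its conservatism and avoid it by constraining the safety of the whole remaining mission. Conservative bandits [6] maintain a budget at all times using simultaneous confidence bounds, whose critical values must grow with the sample size [7]. Survival bandits [8] study ruin when the budget is observed. We keep both the one-step rule and a fixed critical value. The resulting bounds do not cover simultaneously, for the reason familiar from repeated significance tests [9], so a different argument is needed.

Our local Gaussian estimate follows the method of Pickands [10], and doubling epochs are a standard device [7]. The crossing probability in our limit is familiar from maximally selected statistics [11]. The main new step is to show that only a bounded number of epochs are dangerous, on average.

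**Notation.** We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\mathcal W$ for standard Brownian motion. Throughout, $\Delta\in(0,1/2)$ and $\bar\Phi(z)=\Delta$.

## 2 Releases with a constant tolerance

At stage $t$, a population of $N_t$ new units arrives. The experimenter treats $m_t\le N_t/2$ of them and assigns the rest to control. Both integers may depend on $\mathcal F_{t-1}$, the information from earlier stages. A stage is *active* if $m_t\ge1$. Let $M_t$ and $K_t$ be the cumulative numbers of treated and control units, so that $K_t\ge M_t$.

The cumulative cost $R_t$ is the sum of $Y(1)-Y(0)$ over the units treated so far. Their outcomes $Y(0)$ are never observed. Given a budget $B<0$, put $b=-B$ and call $U_t=b+R_t$ the *surplus*.

**Definition 2.1 (Ruin).** *Ruin* is the event that $U_t\le0$ for some $t$. It is *permanent* if $U_t\le0$ for all large $t$.

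If $\mathbb P(\text{ruin})\le\delta$, then the experiment is $(\delta,B)$-risk-of-ruin-constrained in the sense of [1] at every fixed or random horizon.

**Definition 2.2 (Cautious and greedy releases).** A release is *$\Delta$-cautious* if every active stage satisfies
$$\mathbb P(U_t\le0\mid\mathcal F_{t-1})\le\Delta.\tag{1}$$
The *greedy* release chooses the largest $m_t\in[1,N_t/2]$ satisfying (1), and takes $m_t=0$ if there is none.

Algorithm 1 of [1] is $\Delta$-cautious whenever all $\Delta_t\le\Delta$, however it rations the budget. The greedy release is its ramp rule with $\Delta_t\equiv\Delta$, no rationing and no final stage.

## 3 Model and results

### 3.1 Gaussian outcome model

We use the conjugate model of [1], with known variances. The means $\mu_w\sim N(\bar\mu_w,\sigma_w^2/\nu_w)$, $w=0,1$, are independent, where $\nu_w>0$. Given the means, all potential outcomes are independent, with $Y(w)\sim N(\mu_w,\sigma_w^2)$.

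Write $\theta=\mu_1-\mu_0$, and rescale so that $\sigma_0^2=1$ and $\sigma_1^2=\rho$. In this section and Appendices A and B, the positive constants $c,C$ depend only on $\rho$.

Let $\hat\theta_t$ and $s_t^2$ be the posterior mean and variance of $\theta$ after stage $t$. The predicted surplus after a total of $x\ge M_t$ treatments is an affine function
$$L_t(x)=\beta_t+\hat\theta_tx,$$
which we extend to all real $x$. Appendix A gives the formulas. If $D_t$ is the standard deviation of $U_t$ given $\mathcal F_{t-1}$, then (1) reads
$$L_{t-1}(M_t)\ge zD_t,\qquad\text{where } D_t\ge\sqrt{M_t}.\tag{2}$$
The lower bound on $D_t$ comes from the hidden counterfactuals.

### 3.2 A bound for every horizon

**Theorem 3.1.** *For every prior, every budget and every $\Delta$-cautious release,*
$$\mathbb P(\mathrm{ruin})\le C\,\Delta\log(1/\Delta).$$
*Conversely, for every $\Delta$ there are a prior, a budget, a constant population size and a finite $T$ for which the greedy release has $\mathbb P(R_T\le B)\ge c\,\Delta\log(1/\Delta)$.*

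Thus a constant tolerance of order $\delta/\log(e/\delta)$ guarantees risk at most $\delta$ at all horizons, and no larger order does.

To prove the upper bound, we group the stages by sample size. Let $\tau_1$ be the first active stage. Put $n_\ell=M_{\tau_\ell}$, and let $\tau_{\ell+1}$ be the first stage with $M_t>2n_\ell$. These times are predictable. Sums over $\ell$ include only finite $\tau_\ell$. For an affine function $L$, define
$$d(L,n)=\frac1{\sqrt n}\min_{n/2\le x\le2n}|L(x)|,\qquad w(L,n)=\frac{z}{z+d(L,n)}.$$
The weight $w_\ell=w(L_{\tau_\ell},n_\ell)$ measures how close epoch $\ell$ comes to the end of the budget. The next three lemmas assume a $\Delta$-cautious release and $z\ge1$. Their proofs are in Appendix B.

**Lemma 3.2 (Risk inside an epoch).** *Given $\mathcal F_{\tau_\ell}$, the probability that $U_t\le0$ at some active stage $t\in(\tau_\ell,\tau_{\ell+1})$ is at most $Cz^2\Delta\,w_\ell$.*

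**Lemma 3.3 (Few epochs are dangerous).** $\mathbb E\sum_\ell w_\ell\le C$.

**Lemma 3.4 (Risk at the opening stages).** $\sum_\ell\mathbb P(\tau_\ell<\infty,\ U_{\tau_\ell}\le0)\le C\sqrt z\,\Delta$.

The first stage with $U_t\le0$ must be active. Hence the lemmas give $\mathbb P(\text{ruin})\le Cz^2\Delta$, and $z^2\le2\log(1/\Delta)$. When $z<1$, the upper bound holds after enlarging $C$. The lower bound follows from the next theorem, as shown in Appendix C.

### 3.3 Large budgets

Define
$$\Psi(z)=\mathbb P\Big(\max_{1\le r\le2}\mathcal W(r)/\sqrt r\ge z\Big).$$

**Theorem 3.5.** *Fix $\Delta$, $\rho$ and the prior, and let $p=\mathbb P(\theta<0)$.*

*(i) With the supremum taken over all $\Delta$-cautious releases and all population sizes,*
$$\limsup_{b\to\infty}\ \sup\ \mathbb P(\mathrm{ruin})\le p\,\Psi(z)+2\Delta.$$

*(ii) Run the greedy release with $N_t\equiv N$, where $N$ is even and $2\le N\le b^{1/10}$. Condition on the two means. As $b\to\infty$, the probabilities of ruin and of permanent ruin both tend to $\Psi(z)$ if $\theta<0$, and to $0$ if $\theta>0$. This remains true if the same rule is applied to any i.i.d. pairs $(Y(0),Y(1))$ with these means and variances, including non-Gaussian pairs with dependent coordinates.*

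*(iii) We have $\Psi(z)\sim(\log2)\,\Delta\log(1/\Delta)$ as $\Delta\to0$. For every $z>0$,*
$$\Psi(z)\le\Delta+\phi(z)\Big(\frac{z\log2}{2}+\frac1z\Big).$$

In particular, the worst-case risk at large budgets is asymptotic to $p(\log2)\,\Delta\log(1/\Delta)$ as $\Delta\to0$.

The interval $[1,2]$ has a simple meaning. A harmful release nearly stops after $n\approx b/|\theta|$ treatments. The posterior variance of its surplus is then about $2n$. Half comes from the unknown control mean, and later control data remove this half. The other half comes from the counterfactuals and never goes away.

### 3.4 Revealing the cost

Call a release *audited* if the counterfactual outcomes of the treated units are revealed after each stage. The audited greedy release applies (1) to the correct posterior given this larger information.

**Theorem 3.6.** *In the setting of Theorem 3.5(ii), take Gaussian outcomes as in Section 3.1 and let $N\to\infty$. For any means with $\theta<0$, the audited greedy release is permanently ruined with probability tending to one.*

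The proof is in Appendix D. With the same feature, budget, traffic and tolerance, the extra information raises the limiting risk from $\Psi(z)$ to $1$. Consequently, no argument that uses only the stagewise inequalities (1) can prove Theorem 3.1.

### 3.5 The price of dividing the tolerance

Dividing the tolerance matters most when effects are small and decisions are frequent.

**Proposition 3.7.** *Fix $\Delta$, $\rho$, $\delta\in(0,1)$ and an even population size $N\ge2$. Take $\bar\mu_w=0$, $\nu_w=\nu$ and $b=\gamma\sqrt\nu$, where $\nu,\gamma\to\infty$ and $\gamma=o(\log\nu)$. Given $\theta>0$, each of the following holds with probability tending to one.*

*(a) The greedy release treats $N/2$ units at every stage.*

*(b) Any release that obeys (1) with stage tolerances satisfying $\prod_t(1-\Delta_t)\ge1-\delta$ treats at most $2\gamma\nu$ units in total.*

Part (b) allows the tolerances to be chosen adaptively. The proof is in Appendix E.

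## 4 Numerical comparison

For a prior with $p=1/2$, Theorem 3.5 bounds the large-budget risk by 4.2% when $\Delta=1\%$, and by 0.93% when $\Delta=0.2\%$. At these levels, an unlimited release costs less than five stages. The table compares this with an equal division of $\delta=5\%$.

| Rule | Stages | Stage tolerance | Critical value |
|---|---|---|---|
| Divided [1] | 10 | 0.51% | 2.57 |
| Divided [1] | 100 | 0.051% | 3.28 |
| Divided [1] | 1000 | 0.0051% | 3.88 |
| Constant | unlimited | 1% | 2.33 |

These values are computed from the formulas. The first three rows are valid at every budget, whereas the last is a large-budget calibration. Theorem 3.1 holds at every budget, but we have not optimized its constant for numerical use. Like the Gaussian guarantee of [1], it averages over the prior and assumes known variances.

## References

[1] Y. Li, J. Mao and I. Bojinov. Balancing risk and reward: an automated phased release strategy. arXiv:2305.09626, 2023.

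[2] Y. Xu, W. Duan and S. Huang. SQR: balancing speed, quality and risk in online experiments. *KDD*, 2018.

[3] Z. Zhao, M. Liu and A. Deb. Safely and quickly deploying new features with a staged rollout framework using sequential test and adaptive experimental design. arXiv:1905.10493.

[4] M. Ono and B. C. Williams. Iterative risk allocation: a new approach to robust model predictive control with a joint chance constraint. *IEEE CDC*, 2008.

[5] K. Wang and S. Gros. Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints. arXiv:2110.04570.

[6] Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.

[7] S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.

[8] C. Riou, J. Honda and M. Sugiyama. The survival bandit problem. arXiv:2206.03019.

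[9] P. Armitage, C. McPherson and B. Rowe. Repeated significance tests on accumulating data. *J. R. Stat. Soc. A* 132, 1969.

[10] J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145, 1969.

[11] R. Miller and D. Siegmund. Maximally selected chi square statistics. *Biometrics* 38, 1982.

[12] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

## A Posterior formulas and Gaussian estimates

List the treated units, and separately the controls, in order of use. Let $W,H,V$ be independent standard Gaussian random walks, independent of the means. The first $j$ treated outcomes sum to $j\mu_1+\sqrt\rho W_j$, and their counterfactuals sum to $j\mu_0+H_j$. The first $k$ control outcomes sum to $k\mu_0+V_k$. Then $U_t=U(M_t)$, where
$$U(j)=b+\theta j+\sqrt\rho W_j-H_j.$$

After $i$ treated and $k$ control observations, the posterior means and variances are
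$$\hat\mu_1(i)=\frac{\nu_1\bar\mu_1+i\mu_1+\sqrt\rho W_i}{\nu_1+i},\qquad v_1(i)=\frac{\rho}{\nu_1+i},$$
$$\hat\mu_0(k)=\frac{\nu_0\bar\mu_0+k\mu_0+V_k}{\nu_0+k},\qquad v_0(k)=\frac1{\nu_0+k}.$$
For $j\ge i$, the posterior mean and variance of $U(j)$ are
$$L(i,j,k)=\beta(i)+j\big(\hat\mu_1(i)-\hat\mu_0(k)\big),\qquad \beta(i)=b+\nu_1(\hat\mu_1(i)-\bar\mu_1),$$
$$D(i,j,k)^2=\rho(j-i)+(j-i)^2v_1(i)+j+j^2v_0(k).\tag{3}$$
The prediction error $e=U(j)-L(i,j,k)$ is
$$e(i,j,k)=\sqrt\rho(W_j-W_i)+(j-i)(\mu_1-\hat\mu_1(i))-H_j-j(\mu_0-\hat\mu_0(k)).\tag{4}$$

Put $\varepsilon=e/D$. The *index* of stage $t$ is $(M_{t-1},M_t,K_{t-1})$. By (2), an active stage with $U_t\le0$ has $\varepsilon\le-z$ at its index.

We use three consequences of these formulas.

- We have $s_t^2\le(1+\rho)/M_t$.
- The process $\beta_t=\beta(M_t)$ is a martingale. Its increments are conditionally Gaussian, with variance $\nu_1^2\big(v_1(M_{t-1})-v_1(M_t)\big)\le\rho m_t$.
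- At a stopping time $\tau$, the errors with $i\ge M_\tau$ and $k\ge K_\tau$ have, given $\mathcal F_\tau$, the law they would have if these two counts were deterministic.

For the last statement, note that the errors with $i\ge i_0$, $k\ge k_0$ are jointly Gaussian with, and orthogonal to, the first $i_0$ treated and $k_0$ control observations. They are therefore independent of those observations, which determine every $\mathcal F_\tau$-event contained in $\{M_\tau=i_0,K_\tau=k_0\}$.

We also use Gaussian concentration [12, Chapter 5]. If $S=\sup_a|X_a|$ for a countable centered Gaussian family, then $\mathbb Ee^{\lambda S}\le\exp(\lambda\mathbb ES+\frac12\lambda^2\sup_a\mathbb EX_a^2)$ for $\lambda\ge0$. Since $\mathbb EX_a^2\le\frac\pi2(\mathbb ES)^2$,
$$\mathbb Ee^{\lambda S}\le\exp\big(\lambda\mathbb ES+\lambda^2(\mathbb ES)^2\big).\tag{5}$$

**Lemma A.1.** *Let $k_0\ge n\ge1$ and $\eta\in(0,1]$, and define*
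$$A=\{(i,j,k):n\le i\le j\le(1+\eta)n,\ k\ge k_0,\ v_0(k_0)-v_0(k)\le\eta/n\}.$$

*(a) If $\eta=1$, then $\mathbb P(\sup_A|e|\ge x\sqrt n)\le Ce^{-cx^2}$ for $x\ge0$.*

*(b) If $z\ge1$ and $\eta=z^{-2}$, then $\mathbb P(\inf_A\varepsilon\le-z)\le C\Delta$.*

*Proof.* Let $o=(n,n,k_0)$. By (4),
$$\begin{aligned}e-e(o)={}&\sqrt\rho(W_j-W_i)-(H_j-H_n)+(j-i)(\mu_1-\hat\mu_1(i))\\&-(j-n)(\mu_0-\hat\mu_0(k))+n(\hat\mu_0(k)-\hat\mu_0(k_0)).\end{aligned}$$
Apply Doob's inequality to the two walks and the two posterior means. The supremum of each term over $A$ has $L^2$ norm at most $C\sqrt{\eta n}$. As $D(o)^2\le2n$, part (a) follows from (5).

Next, $D\ge\sqrt n$ and $|D-D(o)|\le\|e-e(o)\|_2$. Hence $\mathbb E\sup_A|\varepsilon-\varepsilon(o)|\le C\sqrt\eta=C/z$.

Write $\varepsilon(a)=r_aG+X_a$, where $G=\varepsilon(o)$, $|r_a|\le1$, and $X$ is independent of $G$. Since $X_a=\mathbb E[\varepsilon(a)-G\mid X]$, the variable $S=\sup_A|X_a|$ satisfies $\mathbb ES\le C/z$. Log-concavity of $\bar\Phi$ and the bound $\phi(z)/\bar\Phi(z)\le2z$ give $\bar\Phi(z-x)\le\Delta e^{2zx}$ for $x\ge0$. By (5),
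$$\mathbb P(\inf_A\varepsilon\le-z)\le\mathbb P(|G|+S\ge z)\le2\Delta\,\mathbb Ee^{2zS}\le C\Delta.\qquad\square$$

## B Proof of the uniform bound

### B.1 Proof of Lemma 3.2

Write $\tau=\tau_\ell$, $n=n_\ell$ and $d=d(L_\tau,n)$. We bound the conditional probability in two ways.

First, place a checkpoint at $\tau$. After a checkpoint $u$, place the next at the first stage $t$ with
$$M_t-M_u>n/z^2\qquad\text{or}\qquad v_0(K_u)-v_0(K_t)>1/(2nz^2).$$
Inside the epoch, $M$ increases by at most $n$ and $v_0$ decreases by at most $1/n$. So there are at most $3z^2$ further checkpoints. Each is predictable and, if active, contributes risk at most $\Delta$.

The stages strictly between $u$ and the next checkpoint have indices in the set of Lemma A.1(b) based at $(M_u,K_u)$. Given $\mathcal F_u$, they contribute at most $C\Delta$ together. The total is at most $Cz^2\Delta$.

Second, an active stage of the epoch with $U_t\le0$ satisfies $U(M_t)\le0\le L_{t-1}(M_t)$. Therefore
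$$d\sqrt n\le|L_\tau(M_t)|\le\max\big\{|U(M_t)-L_\tau(M_t)|,\ |L_{t-1}(M_t)-L_\tau(M_t)|\big\}.$$
The first term in the maximum is the size of one prediction error, and the second is the size of a difference of two. All their indices lie in the set of Lemma A.1(a) based at $(n,K_\tau)$. The probability is thus at most $Ce^{-cd^2}$.

Choose $C'$ with $cC'^2\ge2$. If $d\le C'z$, then $w_\ell\ge1/(1+C')$ and the first bound suffices. Otherwise,
$$e^{-cd^2}\le e^{-z^2}e^{-cd^2/2}\le\frac{C\Delta}{1+d}\le C\Delta\,w_\ell.\qquad\square$$

### B.2 Proof of Lemma 3.3

Let $\|L\|_n=n^{-1/2}\max_{[n/2,2n]}|L|$. Since $d(\cdot,n)$ is 1-Lipschitz in this norm,
$$w(L,n)\le w(L',n)\big(1+\|L-L'\|_n/z\big).\tag{6}$$

Replace the estimated slope by the true one: put $L^*_\ell(x)=\beta(n_\ell)+\theta x$ and $w_\ell^*=w(L^*_\ell,n_\ell)$. Given $\mathcal F_{\tau_\ell}$, the mean of $\|L^*_\ell-L_{\tau_\ell}\|_{n_\ell}$ is at most $2\sqrt{1+\rho}$. By (6) and Jensen's inequality, $w_\ell\le C\,\mathbb E[w^*_\ell\mid\mathcal F_{\tau_\ell}]$. It suffices to bound $\mathbb E\sum w_\ell^*$.

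Set $n_*=z^2/\theta^2$. Let $\kappa$ be the first active stage with $\hat\theta_{t-1}\sqrt{M_t}\ge z/2$, which is a predictable time. We split the epochs into three classes.

**Epochs with $n_\ell\ge n_*$.** At most seven have $|\theta|n_\ell\in[b/8,8b]$. For the others, $|b+\theta x|\ge|\theta|n_\ell/4$ on $[n_\ell/2,2n_\ell]$, so (6) gives
$$w^*_\ell\le4\sqrt{n_*/n_\ell}\,\Big(1+\frac{|\beta(n_\ell)-b|}{\sqrt{n_\ell}}\Big).$$
The formula for $\beta$ yields
$$|\beta(i)-b|\le\sqrt{i\nu_1}\,|\mu_1-\bar\mu_1|+\sqrt\rho\,|W_i|.$$

Condition on the means. Each block $[2^qn_*,2^{q+1}n_*)$, $q\ge0$, contains at most one $n_\ell$. By Doob's inequality, its expected contribution is at most $C2^{-q/2}(1+\sqrt{\nu_1}|\mu_1-\bar\mu_1|)$. Summing over $q$ and averaging over the prior gives at most $C$.

**Epochs with $n_\ell<n_*$ and $\tau_\ell\ge\kappa$.** Each weight is at most one, and the number of these epochs is at most
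$$1+\log_2^+(n_*/M_\kappa)\le1+2\log_2^+(2\hat\theta_{\kappa-1}/|\theta|).$$
Given $\mathcal F_{\kappa-1}$, the ratio $\theta/\hat\theta_{\kappa-1}$ is normal with mean one. Whatever its variance, its density on $[-1/2,1/2]$ is at most $2\phi(1)$. The expected number of epochs is therefore at most $C$.

**Epochs with $n_\ell<n_*$ and $\tau_\ell<\kappa$.** Put $X_\ell=\beta_{\tau_\ell-1}/(z\sqrt{n_\ell})$. By (2), $X_\ell\ge1/2$ whenever $\tau_\ell<\kappa$. If also $n_\ell<n_*$, then
$$\|L_\ell^*-\beta_{\tau_\ell-1}\|_{n_\ell}\le2z+|\beta_{\tau_\ell}-\beta_{\tau_\ell-1}|/\sqrt{n_\ell}.$$
Apply (6) with the constant function $L'=\beta_{\tau_\ell-1}$. On $\{\tau_\ell<\kappa\}$, we get
$$\mathbb E\big[w^*_\ell\mathbf 1\{n_\ell<n_*\}\mid\mathcal F_{\tau_\ell-1}\big]\le\frac{3+\sqrt\rho}{1+X_\ell}.\tag{7}$$

We sum the right side using a supermartingale. Let $f(x)=x/(1+x^+)$, which is increasing, concave and less than one. Write $n(t)=n_\ell$ for $\tau_\ell\le t<\tau_{\ell+1}$. Define
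$$Q_t=f\Big(\frac{\beta_t}{z\sqrt{n(t)}}\Big),$$
with $Q_t=1$ for $t<\tau_1$. Let $t_-$ be the first stage with $\beta_t\le0$.

For $t\le t_-$, Jensen's inequality gives $\mathbb E[Q_t\mid\mathcal F_{t-1}]\le Q_{t-1}$. At $t=\tau_\ell$, the expected decrease is at least $f(\sqrt2X_\ell)-f(X_\ell)$. This is at least $1/(9(1+X_\ell))$ when $X_\ell\ge1/2$.

A normal variable $Y$ with positive mean and standard deviation $\varsigma$ satisfies $\mathbb EY^-\le\varsigma\,\mathbb P(Y\le0)$. Apply this to $\beta_t$ given $\mathcal F_{t-1}$, using $m_t\le2n(t)$, and sum over $t\le t_-$. We obtain $\mathbb EQ_{t_-\wedge T}\ge-\sqrt{2\rho}/z$ for every $T$.

Finally, every active stage before $\kappa$ occurs no later than $t_-$. Indeed, the first active stage after $t_-$ has $\beta_{t-1}\le0$, so (2) forces $\hat\theta_{t-1}\sqrt{M_t}\ge z$. Summing the expected decreases of $Q$ gives
$$\mathbb E\sum_{\ell:\,\tau_\ell<\kappa}\frac1{1+X_\ell}\le9\big(1+\sqrt{2\rho}\big).$$
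Together with (7), this completes the proof. $\square$

### B.3 Proof of Lemma 3.4

Fix $t=\tau_\ell$ and condition on $\mathcal F_{t-1}$. Abbreviate $n=n_\ell$, $a=L_{t-1}(n)$, $D=D_t$, $\hat\theta=\hat\theta_{t-1}$ and $s=s_{t-1}$. Put $q_\ell=zD/a\le1$.

Since $x\bar\Phi(x)$ decreases on $[1,\infty)$, the conditional risk is $\bar\Phi(a/D)\le\Delta q_\ell$. We show that $\mathbb E\sum q_\ell\le C\sqrt z$.

By (3),
$$c(n+n^2s^2)\le D^2\le(1+\rho)n+n^2s^2.$$
For the lower bound, note that either $m_t\ge n/2$ or $n^2v_1(M_{t-1})\le2\rho n$.

The intercept and slope of $L_t-L_{t-1}$ are centered and jointly Gaussian, with variances at most $\rho n$ and $s^2$. Hence the event
$$E=\Big\{\max_{[0,2n]}|L_t-L_{t-1}|\le D/2\Big\}$$
has conditional probability at least $c$. Recall that $D\le a$. There are three cases.

*Case 1: $ns^2\le2(1+\rho)$.* Here $D\le C\sqrt n$. On $E$ we have $|L_t(n)|\le2a$, so $w_\ell\ge z\sqrt n/(3a)\ge cq_\ell$.

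*Case 2: $|\hat\theta|n\ge4a$.* The values of $L_{t-1}$ at $n/2$ and $3n/2$ have opposite signs and size at least $a$. On $E$, the line $L_t$ vanishes between these points, so $w_\ell=1$.

In both cases $q_\ell\le C\,\mathbb E[w_\ell\mid\mathcal F_{t-1}]$. Lemma 3.3 bounds their total contribution by $C$.

*Case 3: neither condition holds.* Then $D\le\sqrt2\,ns$ and $q_\ell\le\min\{1,Czs/|\hat\theta|\}$. By Jensen's inequality,
$$q_\ell\le C\sqrt z\Big(\frac{s}{|\hat\theta|+s}\Big)^{1/2}\le C\sqrt z\ \mathbb E\big[(s/|\theta|)^{1/2}\mid\mathcal F_{t-1}\big].$$
Also $s_t^2\le(1+\rho)/n<s^2/2$, so the posterior variance at least halves at each such stage. Summing a geometric series bounds their contribution by $C\sqrt z\,\mathbb E(s_0/|\theta|)^{1/2}$. This is at most $C\sqrt z$, because $\theta/s_0$ has density at most $\phi(0)$. $\square$

## C The large-budget limit

Construct all releases from the same means and walks. When $\theta<0$, put $n=\lfloor b/|\theta|\rfloor$.

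The next lemma is conditional on the means. It uses only that each walk has i.i.d. centered steps of unit variance, and that $V$ is independent of $(W,H)$. It therefore covers the general outcomes in Theorem 3.5(ii).

**Lemma C.1.** *Let $h=o(n)$, $r_k=1+n/k$ and*
$$A_n=\{(i,j,k):n-h\le i\le j\le n+h,\ k\ge n-h\}.$$
*There are processes $Z_n$, converging in law to $\mathcal W$ in $C[1,3]$, such that*
$$\sup_{A_n}\big|\varepsilon(i,j,k)+Z_n(r_k)/\sqrt{r_k}\big|\to0\quad\text{in probability}.$$
*In particular, $\mathbb P(\inf_{A_n}\varepsilon\le-z)\to\Psi(z)$.*

*Proof.* Set $Z_n(r_k)=(H_n-nV_k/k)/\sqrt n$ and $Z_n(1)=H_n/\sqrt n$, and interpolate linearly. The covariance at $r_k,r_{k'}$ is $\min(r_k,r_{k'})$. Donsker's theorem gives convergence on $[1+\eta,3]$ for each $\eta>0$. Doob's inequality for the reverse martingale $V_k/k$ gives $\|\sup_{k\ge n/\eta}\sqrt n\,|V_k|/k\|_2\le2\sqrt\eta$, which extends the convergence to $[1,3]$.

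Uniformly on $A_n$, the walks $W$ and $H$ move by $O_P(\sqrt h)$, and the posterior means have errors $O_P(n^{-1/2})$. Equations (3) and (4) give $D^2/n=r_k+o(1)$ and $e/\sqrt n=-Z_n(r_k)+o_P(1)$.

Finally, the maximum defining $\Psi$ has no atoms. Given the increments after time 1, it is strictly increasing in $\mathcal W(1)$. $\square$

**Proof of Theorem 3.5(i).** Take any sequence of cautious releases with $b\to\infty$, and let $\eta=b^{-1/4}$. By the law of the iterated logarithm, the following hold almost surely for all large $b$. First, $U(j)>0$ for $j\le b^{3/4}$. Second,
$$|e(i,j,k)|\le\eta j,\qquad|U(j)-b-\theta j|\le\eta j\qquad(b^{3/4}\le i\le j,\ k\ge i).$$

Let $t_1$ be the first stage with $M_t\ge b^{3/4}$. Let $t_2$ be the first later active stage with $L_{t-1}(M_t)\le\eta M_t$. Both stages are predictable and active, so they contribute at most $2\Delta$. Under the bounds above, no other stage before $t_2$ can cause the first ruin.

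If $t_2<\infty$, the same bounds give $|b/M_{t_2}+\theta|\le3\eta$. For fixed $\theta>0$, this is eventually impossible.

For fixed $\theta<0$, every later active stage also satisfies $b/M_t+\theta\ge-2\eta$. Its index therefore lies in $A_n$, with $h=O(\eta n)$. By Lemma C.1, the conditional probability of a first ruin after $t_2$ has limit superior at most $\Psi(z)$. Averaging over the means with the reverse Fatou lemma finishes the proof. $\square$

**Proof of Theorem 3.5(ii).** If $\theta>0$, then $\inf_j(U(j)-b)$ is almost surely finite, which proves the claim.

Let $\theta<0$ and $h=n^{0.7}$. Consider indices with $j\le2n$, $0\le j-i\le N$ and $k\ge i$. Uniformly over them, the law of the iterated logarithm gives
$$U(j)=\theta(j-n)+O(n^{0.6}),\qquad L=\theta(j-n)+O(n^{0.6}),\qquad D=O(n^{0.6}).$$
Hence, with probability tending to one, the release treats $N/2$ units per stage without ruin until $M_t=K_t$ enters $[n-h,n-h/2]$. It never passes $n+h/2$. Lemma C.1 gives $\limsup\mathbb P(\text{ruin})\le\Psi(z)$.

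For the lower bound, observe that at most $2h$ active stages remain after this entrance. The count $K_t$ grows by between $N/2$ and $N$ per stage. Thus the values of $K_{t-1}$ at inactive stages meet every interval of length $(2h+2)N=o(n)$ in $[n,\infty)$. The corresponding values of $r_k$ become dense in $[1,2]$.

Fix $\eta>0$. By Lemma C.1 and tightness of $Z_n$, with probability at least $\Psi(z+2\eta)-o(1)$ some inactive stage has
$$\varepsilon(i,i+1,k)\le-z-\eta,\qquad\text{where }(i,k)=(M_{t-1},K_{t-1}).$$
At that stage even one treatment was infeasible, so $L(i,i+1,k)<zD(i,i+1,k)$. It follows that $U(i+1)<-\eta\sqrt{n/2}$.

The drift is negative, so $U(j)-U(i+1)\le|\theta|+O_P(\sqrt h)$ uniformly for $i\le j\le n+h$. The surplus therefore stays negative forever, outside an event of vanishing probability. Letting $\eta\to0$ gives $\liminf\mathbb P(\text{permanent ruin})\ge\Psi(z)$. $\square$

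**Proof of Theorem 3.5(iii).** The process $e^{-u/2}\mathcal W(e^u)$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|u|/2}$. By Pickands' theorem [10], its maximum over $[0,S]$ exceeds $z$ with probability asymptotic to $Sz\phi(z)/2$. Take $S=\log2$ and use $z\phi(z)\sim2\Delta\log(1/\Delta)$.

For the inequality, let $g(u,x)$ be the probability that this diffusion, started at $x<z$, hits $z$ by time $u$. Its backward equation is $\phi\,\partial_ug=\frac12\partial_x(\phi\,\partial_xg)$. Integrating gives
$$\Psi(z)-\Delta=\int_{-\infty}^z\phi(x)g(S,x)\,dx=\frac{\phi(z)}2\int_0^S\partial_xg(u,z-)\,du.$$

Let $\tilde g$ be the same hitting probability for Brownian motion with constant drift $-z/2$. It satisfies the second equality with the weight $\phi(z)e^{z(z-x)}$ in place of $\phi(x)$. Below $z$, the drift $-x/2$ exceeds $-z/2$, so $g\ge\tilde g$. Both functions equal one at $z$, hence $\partial_xg\le\partial_x\tilde g$ there. By Girsanov's theorem,
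$$\frac{\Psi(z)-\Delta}{\phi(z)}\le\int_0^\infty e^{zy}\,\tilde g(S,z-y)\,dy=\mathbb E\max_{u\le S}\big(\mathcal W(u)+zu/2\big).$$
By time reversal, the right side equals $zS/2+\mathbb E\max_{u\le S}(\mathcal W(u)-zu/2)$, which is at most $zS/2+1/z$. $\square$

**Proof of the lower bound in Theorem 3.1.** Take a prior with $p=1/2$ and $N=2$. By part (ii), permanent ruin has probability greater than $\Psi(z)/3$ for large $b$. Fatou's lemma then gives $\mathbb P(R_T\le B)\ge\Psi(z)/3$ for some finite $T$. Part (iii) and the bound $\Psi(z)\ge\Delta$ give $\Psi(z)\ge c\Delta\log(1/\Delta)$ for all $\Delta<1/2$. $\square$

## D Audited releases

**Proof of Theorem 3.6.** Condition on the means, on which constants may now depend, and put $\sigma^2=1+\rho$. In an audited release the current surplus $x$ is known. Treating $m$ units gives the predictive law $N(x+m\hat\theta,\ \sigma^2m+m^2s^2)$, where $\hat\theta$ and $s$ refer to the audited posterior. The true conditional law is $N(x+m\theta,\sigma^2m)$.

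Call a stage *regular* if $M_{t-1}\ge n/2$ and $|\hat\theta_{t-1}-\theta|\le b^{-0.4}$. By the law of the iterated logarithm, with probability tending to one the release reaches $n/2$ treatments at full speed with surplus above $b/3$, and all later stages are regular. Since $N\le b^{0.1}$, condition (1) at a regular stage becomes
$$x+m\theta\ge z\sigma\sqrt m+o(1),\tag{8}$$
uniformly in $1\le m\le N/2$. No $m$ is feasible when $x\le0$, so any ruin is permanent.

Let $t_1$ be the first stage with $U_t\le\sqrt N$. At a regular stage $t\le t_1$, (8) gives $m_t\ge c\sqrt N$. Since $U(j)\to-\infty$, the time $t_1$ is finite with probability tending to one.

At each such stage the true conditional mean of $U_t$ is at least $cN^{1/4}$, and its density increases up to the mean. Therefore
$$\mathbb P(0<U_t\le N^{1/8}\mid\mathcal F_{t-1})\le CN^{-1/8}\,\mathbb P(t_1=t\mid\mathcal F_{t-1}).$$
Sum over $t$. With probability tending to one, either $U_{t_1}\le0$ or $N^{1/8}<U_{t_1}\le\sqrt N$.

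Now consider a regular stage whose surplus satisfies $x\to\infty$ and $x\le\sqrt N$. The cap $N/2$ does not bind. Maximality in (8) gives $m\sim x/|\theta|$ and $x+m\theta=z\sigma\sqrt m+O(1)$. The next surplus is
$$\sigma\sqrt m\,\big(z+\xi+o(1)\big),$$
where $\xi$ is a standard normal variable independent of the past. It is nonpositive with probability $\Delta+o(1)$, and lies in $[x^{1/4},x]$ with probability $1-\Delta-o(1)$.

In the second case the same argument applies again. For each fixed $q$, permanent ruin thus has probability at least $1-(1-\Delta)^q-o(1)$. Let $q\to\infty$. $\square$

## E Stalling under a divided tolerance

**Proof of Proposition 3.7.** Put $g=\theta\sqrt\nu$, whose law does not depend on $\nu$. By Brownian scaling, uniformly in $i\ge0$,
$$|W_i|=O_P(1)\,\nu^{-1/4}(\nu+i)^{3/4},\qquad|\hat\mu_w(i)-\mu_w|=O_P(1)\,\nu^{-1/4}(\nu+i)^{-1/4}.$$
Consider any index with $1\le j-i\le N/2$ and $k\ge i$, and write $x=j/\nu$. Uniformly over these indices,
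$$L/\sqrt\nu=\gamma+gx+O_P(1)(1+x)^{3/4},\qquad\sqrt x\le D/\sqrt\nu\le C\sqrt x.$$

If $g>0$, then $\inf_{x\ge0}(\gamma+gx)/(1+x)^{3/4}\to\infty$. With probability tending to one, every such index has $L\ge zD$. This proves (a).

A release that treats more than $2\gamma\nu$ units has at least $\gamma\nu/N$ active stages with $x\in[\gamma,2\gamma]$. At all of them $L/D\le O_P(\sqrt\gamma)$, so $\Delta_t\ge\bar\Phi(L/D)\ge e^{-O_P(\gamma)}$. Their tolerances sum to at least $(\gamma\nu/N)e^{-O_P(\gamma)}$, which tends to infinity in probability because $\gamma=o(\log\nu)$. The product condition requires $\sum_t\Delta_t\le-\log(1-\delta)$. This proves (b). $\square$
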